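# Policy-Gradient Transfer without an Accurate Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a simulator must approximate a plant's dynamics and observation maps for its policy gradients to be correct under every shared state estimator. The plant is a partially observed nonlinear system with additive Gaussian noise of known covariance. Its unknown maps are bounded but only measurable in the state, and it is calibrated from $N$ one-step resets. No method can make the model error small on this class. We nevertheless construct a simulator whose gradient error, uniformly over estimators and actors, is $(1-\gamma)^{-2}N^{-1/2}$ up to logarithms when the dynamics and reward are analytic in the action. For Hölder order $\beta$ in the action, the exponent of $1/N$ is $\beta/(2\beta+n_u)$, whatever the state dimension. These rates require the sensor and the transition to be recorded at the same reset. With separate records and Hölder order $s$ in the state, the exponent in the analytic case becomes $\min\{1/2,4s/(4s+n_x)\}$, and without smoothness even the sign of a gradient cannot be learned. Lower bounds show that all these exponents and the dependence on the discount $\gamma$ are optimal.

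## I. Introduction

A controller trained in simulation improves on the plant when the simulator's policy gradient is close enough to the plant's. Wang and Ren [1] proved that, if both loops run the same measurable state estimator, the two gradients differ by at most a constant times $\kappa(1-\gamma)^{-2}$. Here $\kappa$ is the noise-weighted error of the dynamics and observation maps. The estimator therefore need not be accurate. Their experiments fit the two maps by separate regressions on reset data, and they leave finite-data certification open. We ask whether the simulator needs to be accurate either, and what data it takes to obtain correct gradients for all estimators at once.

For maps of Hölder order $s$ in the state, regression cannot make $\kappa$ decrease faster than $N^{-s/(2s+n_x)}$ [2]. Decision-aware methods replace the regression loss by one adapted to values or policies [3]–[6]. In fully observed systems, Gaussian noise is used in [7] to obtain spectral features for dynamics from a class of bounded complexity. The closest statistical result is [8], which estimates occupancies of a fully observed low-rank process at the root-$N$ rate without modeling its dependence on the current state. It assumes finitely many actions, and its sample size grows with the logarithm of the number of policies. Partially observed learning with privileged states is analyzed in [9] for finite state spaces or restricted model classes. We know of no earlier minimax rate for a calibrated simulator that must serve every estimator of a nonparametric partially observed plant.

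Two difficulties arise. A measurable map cannot be estimated from finitely many noisy values, and the class of all estimators is too large for a union bound. We address both by splitting the process noise in two and observing the loop between the two parts. The physical state can then be integrated out, leaving a Gaussian mixture that does not depend on the controller. This mixture has slightly less noise than the data, and we show that removing so little noise is stable in Hellinger distance. Several tools are borrowed: the small entropy of Gaussian mixtures [10], the test statistic of [11], polynomial extrapolation [12], and the projection and random-sign arguments behind the exponent $4s/(4s+n_x)$ for integral functionals [13]–[15].

Our aim is to determine the minimax gradient error up to logarithms. First, we bound the gradient discrepancy by a blurred model error, which can be small when $\kappa$ is not (Theorem 1). Second, we give one calibration algorithm and derive its rates for paired and for separate records (Theorems 2 and 3). For analytic action dependence, both rates are polynomially faster than the regression rate at every finite $s>0$. Third, we prove matching lower bounds (Theorem 4) and show that neither $\kappa$ nor its occupancy-weighted version can be made small without smoothness in the state (Proposition 1).

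## II. Problem Formulation

### A. Environments and controllers

We use the closed loop of [1], scaled so that both noise covariances are identities, the action box is $\mathcal U=(-1,1)^{n_u}$, and the reward satisfies $0\le r\le1$. An environment $E$ is a pair of Borel maps $(f_E,h_E)$, with
$$x_{t+1}\sim\mathcal N(f_E(x_t,u_t),I_{n_x}),\qquad y_{t+1}\sim\mathcal N(h_E(x_{t+1}),I_{n_y}).$$
The Borel reward $r(x,u)$, a Borel physical gate $D_x\subseteq\mathbb R^{n_x}$ and the initial law are known. Fix $L\ge2$, $\bar\mu>0$ and $\Sigma=\operatorname{diag}(\sigma_j^2)\succ0$.

**Assumption 1 (Closed loop).** A controller has a standard Borel memory, a Borel update $m_{t+1}=F(m_t,u_t,y_{t+1})$, a Borel readout $\chi(m)\in\mathbb R^{n_x}$ and a Borel memory gate $D_m$. Its action is
$$u_t=\tanh z_t,\qquad z_t\sim\mathcal N(\mu_\theta(\chi(m_t)),\Sigma).$$
The mean is Borel in its argument and $C^2$ in $\theta$, with $|\mu_{\theta,j}|\le\bar\mu$, $\|\nabla_\theta\mu_{\theta,j}\|\le B_{1,j}$ and bounded second derivatives. The state $x_0\in D_x$ has a density $\nu\le L$ and is independent of $m_0\in D_m$.

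Let $\tau$ be the exit time of $(x_t,m_t)$ from $D_x\times D_m$. Set $r_t=r(x_t,u_t)\mathbf 1\{t<\tau\}$ and $J_E(\theta)=\mathbb E_E\sum_t\gamma^tr_t$. Let $S_t$ be the sum of the policy scores at live steps up to time $t$, and let $G^2=\sum_jB_{1,j}^2/\sigma_j^2>0$. By [1, Lemma 1 and the proof of Corollary 1],
$$\nabla J_E=\sum_t\gamma^t\,\mathbb E_E[r_tS_t],\qquad \mathbb E_E\|S_t\|^2\le(t+1)G^2,\qquad \|\nabla J_E\|\le\frac{G}{2(1-\gamma)^{3/2}}.\tag{1}$$
The action density is a Gaussian density in $z$ times $\prod_j\cosh^2z_j$. It is therefore bounded by a constant $\bar\pi$ that depends only on $\bar\mu$ and $\Sigma$.

We measure a simulator by the pseudometric
$$\mathsf D(E,E')=\sup\ G^{-1}\|\nabla J_E(\theta)-\nabla J_{E'}(\theta)\|,$$
where the supremum is over all controllers and all $\theta$, in any parameter dimension. By (1), $\mathsf D\le(1-\gamma)^{-3/2}$. Our rates are stated in terms of
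$$\mathcal R(\epsilon)=\min\{\epsilon(1-\gamma)^{-2},\ (1-\gamma)^{-3/2}\}.$$

### B. Plant classes and calibration data

For $0<\beta<\infty$ and $k=\lceil\beta\rceil-1$, a function has *order $\beta$* if its partial derivatives of order at most $k$ are bounded by $L$, and those of order $k$ are $(\beta-k)$-Hölder with constant $L$. A function $g$ has *order $\infty$* if $|\partial^jg|\le L^{|j|+1}j!$ for every multi-index $j$. Put $\mathbb X=[-L,L]^{n_x}$ and
$$T_E(x,u)=\bigl(h_E(x),\,r(x,u),\,f_E(x,u)\bigr).$$

**Assumption 2 (Plant).** The plant $M$ belongs to the class $\mathcal P_{\beta,s}$, where $0<\beta\le\infty$ and $0\le s<\infty$. An environment $E$ is in this class if:

- on $D_x\setminus\mathbb X$ its maps equal given known maps;
- for each $x\in\mathbb X\cap D_x$, every coordinate of $T_E(x,\cdot)$ has order $\beta$;
- when $s>0$, for each $u$, every coordinate of $T_E(\cdot,u)$ has order $s$ on $\mathbb X$.

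For $s=0$ the dependence on the state is only Borel. The first condition is vacuous when $D_x\subseteq\mathbb X$. Order $\infty$ admits control-affine dynamics with bounded measurable coefficients. The product gate, the condition on $x_0$ and Assumption 2 are additional to the hypotheses of [1]. Both benchmark plants of [1] satisfy them with $\beta=\infty$, $s=0$ and a suitable $L$.

Reset states $x_i,x_i'$ and actions $u_i$ are drawn independently and uniformly from $\mathbb X$ and $\mathcal U$. We consider two designs.

- **Paired records** are $N$ tuples $(x_i,u_i,y_i,x_i^+)$, where $y_i$ is a measurement at $x_i$ and $x_i^+$ is the next state.
- **Separate records** are $N$ transitions $(x_i,u_i,x_i^+)$ and $N$ measurements $(x_i',y_i')$.

For a failure probability $\delta\in(0,1)$ let $\ell=L+\log(N/\delta)$. Positive constants $c,C$ may change between occurrences and depend only on the dimensions $n_x,n_u,n_y$ and on $\beta,s,\bar\mu,\Sigma$. We write $\varphi_v$ for the $\mathcal N(0,vI)$ density, $\Phi$ for the standard normal distribution function, and $\mathsf H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$.

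## III. Transfer under a Blurred Model Error

In this section, we replace $\kappa$ by a distance between two Gaussian mixtures.

### A. Blurred records

Fix $0<\eta\le1/2$. A *label* $b$ is either a point of $\mathbb R^{n_x}$ or a symbol $\star$, and $db$ denotes Lebesgue measure plus a unit mass at $\star$. Set
$$\lambda_b(x)=\varphi_\eta(x-b),\qquad\lambda_\star(x)=\nu(x).$$

A paired record is *blurred* as follows. If $x_i\in D_x$, draw a label $b_i$ with subprobability density $b\mapsto\lambda_b(x_i)/(1+L)$. With the remaining probability, or if $x_i\notin D_x$, replace the record by $\dagger$. Otherwise draw $\rho_i\sim\mathcal N(r(x_i,u_i),1)$, forget $x_i$, and keep $(b_i,u_i,\zeta_i)$ with $\zeta_i=(y_i,\rho_i,x_i^+)$.

With $V=(1+L)(2L)^{n_x}2^{n_u}$, define
$$p_E^v(b,u,\zeta)=\frac1V\int_{\mathbb X\cap D_x}\lambda_b(x)\,\varphi_v\bigl(\zeta-T_E(x,u)\bigr)\,dx.\tag{2}$$
Let $P_E^v$ be the law with this density and its remaining mass at $\dagger$. That mass depends on neither $E$ nor $v$. Blurred records are independent with law $P_M^1$, and we omit the superscript when $v=1$.

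The *blurred model error* is $\Delta_v(E,E')=\mathsf H(P_E^v,P_{E'}^v)$. Since $\mathsf H^2(\mathcal N(a,vI),\mathcal N(a',vI))\le\|a-a'\|^2/(4v)$, data processing gives
$$\Delta_v(E,E')\le\frac1{2\sqrt v}\sup_{(\mathbb X\cap D_x)\times\mathcal U}\|T_E-T_{E'}\|.\tag{3}$$

### B. From blurred error to gradient error

**Theorem 1 (Gradient transfer).** *Under Assumption 1, any two environments that agree on $D_x\setminus\mathbb X$ satisfy*
$$\mathsf D(E,E')\le\frac{\sqrt{8\bar\pi V}}{(1-\gamma)^2}\,\Delta_{1-\eta}(E,E').$$

*Proof.* Write $\Delta=\Delta_{1-\eta}(E,E')$. Set $b_0=\star$, and generate each transition in two stages:
$$b_{t+1}\sim\mathcal N\bigl(f_E(x_t,u_t),(1-\eta)I\bigr),\qquad x_{t+1}\sim\mathcal N(b_{t+1},\eta I).$$
Also draw $\rho_t\sim\mathcal N(r(x_t,u_t),1)$ and a measurement $y_0$ that the controller ignores. Let the loop continue after the memory leaves $D_m$. None of these changes affects $r_tS_t$.

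Consider the reduced history
$$\omega_t=\bigl(m_0,(y_j,u_j,\rho_j,b_{j+1})_{j\le t}\bigr),$$
with entries replaced by $\dagger$ from the first $j$ at which $x_j\notin D_x$. Let $\mathbb P_t,\mathbb Q_t$ be its laws under $E,E'$. These laws agree for $t=-1$.

Given $\omega_{t-1}$ without a physical exit, $x_t$ has density $\lambda_{b_t}$. The probability of a physical exit at time $t$ is thus the same in both environments. The action depends on $x_t$ only through $y_t$, so its density factors out of the integral over $x_t$. The next entry $(y,u,\rho,b^+)$ therefore has density
$$\pi_\theta(u\mid\chi(m_t))\,\bigl[V\tilde p_E+k_0\bigr](b_t,u,y,\rho,b^+).$$
Here $m_t$ is a function of $(\omega_{t-1},y)$, and $k_0$ is the common contribution of $D_x\setminus\mathbb X$. The function $\tilde p_E$ is $p_E^{1-\eta}$ convolved with $\varphi_\eta$ in $(y,\rho)$.

We use $\pi_\theta\le\bar\pi$, the inequality $|\sqrt{a+k}-\sqrt{a'+k}|\le|\sqrt a-\sqrt{a'}|$, and data processing. They bound the conditional squared Hellinger distance by
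$$\varrho(b_t):=\bar\pi V\iint\Bigl(\sqrt{p_E^{1-\eta}}-\sqrt{p_{E'}^{1-\eta}}\Bigr)^2(b_t,u,\zeta)\,du\,d\zeta.$$
After a physical exit the distance is zero, and we set $\varrho(\dagger)=0$. In either environment the law of $b_t$ off $\dagger$ has density at most one with respect to $db$, because $2\pi(1-\eta)\ge1$. Hence $\varrho(b_t)$ has mean at most $\bar\pi V\Delta^2$ in both. Factoring the Hellinger affinity gives
$$\mathsf H^2(\mathbb P_t,\mathbb Q_t)-\mathsf H^2(\mathbb P_{t-1},\mathbb Q_{t-1})\le\int\varrho(b_t)\sqrt{d\mathbb P_{t-1}\,d\mathbb Q_{t-1}}\le\bar\pi V\Delta^2,$$
where the last step uses $\sqrt{pq}\le(p+q)/2$. Thus $\mathsf H^2(\mathbb P_t,\mathbb Q_t)\le(t+1)\bar\pi V\Delta^2$.

The last step follows [1]. The vector $\Gamma_t=\mathbf 1\{t<\tau\}\rho_tS_t$ is the same function of $\omega_t$ in both environments. Its mean is that of $r_tS_t$, and by (1) its second moment is at most $2(t+1)G^2$. Cauchy–Schwarz gives
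$$\|\mathbb E_E\Gamma_t-\mathbb E_{E'}\Gamma_t\|\le\sqrt{2\mathbb E_E\|\Gamma_t\|^2+2\mathbb E_{E'}\|\Gamma_t\|^2}\ \mathsf H(\mathbb P_t,\mathbb Q_t)\le\sqrt{8\bar\pi V}\,(t+1)G\Delta.$$
Multiplying by $\gamma^t$ and summing proves the claim. ∎

Note that (3) and Theorem 1 recover a bound of order $\kappa(1-\gamma)^{-2}$, with a larger constant than in [1]. The gain is that (2) averages over $x$ before the environments are compared.

### C. Removing a small amount of noise

Theorem 1 involves $\Delta_{1-\eta}$, whereas the data give access to $\Delta_1$. From now on $\eta=\ell^{-4}$. Let $W$ be the set of $(b,u,\zeta)$ with $\|\zeta\|_\infty\le2\ell$ and either $b=\star$ or $\|b\|_\infty\le2\ell$. For $E\in\mathcal P_{\beta,s}$ and $v\le2$, Gaussian tails give
$$P_E^v\bigl(W^c\setminus\{\dagger\}\bigr)\le Ce^{-2\ell}\le C/N^2.\tag{4}$$

**Lemma 1 (Stable deconvolution).** *For $E,E'\in\mathcal P_{\beta,s}$,*
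$$\Delta_{1-\eta}(E,E')\le C\bigl(\Delta_1(E,E')+e^{-\ell}\bigr).$$

*Proof.* Extend (2) to complex $v$ with $|v-1|\le\ell^{-2}$. On $W$ we have $\|\zeta-T_E\|^2\le C\ell^2$, so the Gaussian factor in (2) satisfies $c\varphi_1\le|\varphi_v|\le C\varphi_1$. Define
$$\Psi(v)=\mathbf 1_W\,\frac{p_E^v-p_{E'}^v}{\sqrt{p_E+p_{E'}}},$$
with $0/0=0$. Then $|\Psi(v)|\le C\sqrt{p_E+p_{E'}}$ throughout the disc. For real $v$ in the disc, $|\Psi(v)|$ is within constant factors of $\mathbf 1_W|\sqrt{p_E^v}-\sqrt{p_{E'}^v}|$. For real $v\ge1$, data processing therefore gives $\|\Psi(v)\|_2\le C\Delta_v\le C\Delta_1$.

Fix a real unit vector $\phi\in L^2$. The function $g(v)=\int\phi\,\Psi(v)$ is holomorphic and bounded by $C$ on the disc. By Cauchy's estimates, its Taylor polynomial $g_k$ of degree $k=\lceil2\ell\rceil$ at $1$ satisfies
$$|g(v)-g_k(v)|\le C2^{-k}\le Ce^{-\ell}\qquad\text{for }|v-1|\le\ell^{-2}/2.$$
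Hence $|g_k|\le C(\Delta_1+e^{-\ell})$ on $[1,1+\ell^{-2}/2]$.

By Chebyshev's extremal inequality, a real polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ has modulus at most $\cosh(k\operatorname{arcosh}(1+a))\le e^{k\sqrt{2a}}$ at $-1-a$. After rescaling, the point $1-\eta$ corresponds to $a=4\ell^{-2}$, so this factor is at most $C$. Thus $|g(1-\eta)|\le C(\Delta_1+e^{-\ell})$. Taking the supremum over $\phi$ and adding the tails (4) completes the proof. ∎

## IV. Finite-Data Calibration Guarantees

Let $\alpha_\beta=\beta/(2\beta+n_u)$, with $\alpha_\infty=1/2$.

### A. Selecting from a finite library

**Lemma 2 (Library).** *There is a finite set $\mathcal L\subseteq\mathcal P_{\beta,s}$ with $\log|\mathcal L|\le\ell^CN^{1-2\alpha_\beta}$ such that every member of $\mathcal P_{\beta,s}$ is within $\Delta_1$-distance $CLN^{-\alpha_\beta}$ of $\mathcal L$.*

*Proof.* Partition $\mathcal U$ into congruent cubes. On each cube replace $T_E(x,\cdot)$ by a Taylor polynomial $T_E^\circ(x,\cdot)$ at the center.

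- For $\beta<\infty$, use side at most $N^{-1/(2\beta+n_u)}$ and degree $\lceil\beta\rceil-1$.
- For $\beta=\infty$, use side at most $1/(n_uL)$ and degree $k=\lceil\log_2N\rceil$. The remainder in each coordinate is then at most $L2^{-k-1}$.

In both cases $\ell^CN^{1-2\alpha_\beta}$ cubes suffice, the degree is at most $C\ell$, and $\|T_E-T_E^\circ\|\le CLN^{-\alpha_\beta}$. Let $p_E^\circ$ be (2) with $v=1$ and $T_E^\circ$ in place of $T_E$. The argument for (3) gives $\|\sqrt{p_E}-\sqrt{p_E^\circ}\|_2\le CLN^{-\alpha_\beta}$.

Fix an action cube and one of the cases $b=\star$, $b\ne\star$. For each $x$, the integrand defining $p_E^\circ$ is a constant of size at most $\ell^C$ times $e^{-Q_x}$. Here $Q_x$ is a polynomial in $(b,u,\zeta)$ of degree at most $C\ell$, and $0\le Q_x\le A:=C\ell^6$ on $W$.

For $j\ge e^2A$, the first $j$ Taylor terms approximate $e^{-t}$ on $[0,A]$ within $A^j/j!\le e^{-j}$. Take $j$ to be a sufficiently large multiple of $\ell^6$ and integrate over $x$. Since $W$ has measure at most $\ell^C$, the function $p_E^\circ$ is within $1/N$, in $L^1(W)$, of a piecewise polynomial of degree at most $C\ell^7$.

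These piecewise polynomials lie in one linear space of dimension $d\le\ell^CN^{1-2\alpha_\beta}$ and have norm at most $2$. The ball of radius $2$ has a $1/N$-net with at most $(1+4N)^d$ points. Group the environments by a nearest net point. Within a group, $\|p_E^\circ-p_{E'}^\circ\|_{L^1(W)}\le4/N$. Using $(\sqrt p-\sqrt q)^2\le|p-q|$ and (4), we obtain
$$\Delta_1(E,E')\le CLN^{-\alpha_\beta}+2N^{-1/2}+C/N.$$
One representative of each nonempty group forms $\mathcal L$. ∎

For $E,E'\in\mathcal L$ we use the statistic of [11],
$$\phi_{E,E'}=\frac{\sqrt{p_{E'}}-\sqrt{p_E}}{\sqrt{p_{E'}}+\sqrt{p_E}}\in[-1,1],$$
set to zero at $\dagger$ and where both densities vanish. Write $P\phi=\int\phi\,dP$.

*Algorithm 1.* Take a tolerance $\epsilon$ at least as large as the covering radius in Lemma 2. For each pair in $\mathcal L$ compute an estimate $\widehat P\phi_{E,E'}$ of $P_M\phi_{E,E'}$, using its negative for the reversed pair. Say that $E$ beats $E'$ if this estimate is negative. Output a member $\widehat M$ that beats every member at $\Delta_1$-distance at least $20\epsilon$ from it. If there is none, output any member.

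**Lemma 3 (Selection).** *Suppose that every $\phi=\phi_{E,E'}$ satisfies*
$$|\widehat P\phi-P_M\phi|\le\epsilon\,(P_M\phi^2)^{1/2}+\epsilon^2.\tag{5}$$
*Then $\Delta_1(M,\widehat M)\le21\epsilon$ and $\mathsf D(M,\widehat M)\le\mathcal R\bigl(\ell^C(\epsilon+1/N)\bigr)$.*

*Proof.* Choose $E\in\mathcal L$ with $\Delta_1(M,E)\le\epsilon$, and let $E'\in\mathcal L$ satisfy $d:=\Delta_1(E,E')\ge20\epsilon$. Including the atom $\dagger$ in the densities, put $\mathsf a=\sqrt{p_E}$, $\mathsf b=\sqrt{p_{E'}}$ and $\phi=\phi_{E,E'}$. Pointwise,
$$\mathsf a^2\phi\le\tfrac12\mathsf a(\mathsf b-\mathsf a),\qquad|\mathsf a\phi|\le|\mathsf b-\mathsf a|.$$
Moreover $\int\mathsf a(\mathsf b-\mathsf a)=-d^2/2$ and $\|\sqrt{p_M}-\mathsf a\|_2\le\epsilon$. Expanding $\sqrt{p_M}$ around $\mathsf a$ gives
$$P_M\phi\le-d^2/4+2\epsilon d+\epsilon^2,\qquad(P_M\phi^2)^{1/2}\le d+\epsilon.$$
By (5), $\widehat P\phi\le-d^2/4+3\epsilon d+3\epsilon^2<0$.

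Thus $E$ is an admissible output, and no member at distance $20\epsilon$ or more from $E$ is admissible. This proves the first bound. The second follows from Lemma 1, Theorem 1 and $\mathsf D\le(1-\gamma)^{-3/2}$. ∎

### B. Paired records

**Theorem 2 (Calibration without state regularity).** *Let Assumptions 1 and 2 hold, with any $s\ge0$. From $N$ paired records, Algorithm 1 with empirical means and a suitable tolerance returns $\widehat M\in\mathcal P_{\beta,s}$ such that, with probability at least $1-\delta$,*
$$\mathsf D(M,\widehat M)\le\mathcal R\bigl(\ell^CN^{-\alpha_\beta}\bigr).$$

*Proof.* Let $\widehat P$ be the empirical law of the blurred records, and let $t=\log(2|\mathcal L|^2/\delta)\le\ell^CN^{1-2\alpha_\beta}$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every pair satisfies
$$|\widehat P\phi-P_M\phi|\le\sqrt{2tP_M\phi^2/N}+Ct/N.$$
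This gives (5) with $\epsilon=\ell^CN^{-\alpha_\beta}$, and Lemma 3 applies. ∎

Note that the bound holds for all controllers on one event. It therefore covers estimators built from the calibration data, such as the learned filter of [1]. Call the bound $\varepsilon_N$. Then $G\varepsilon_N$ is a valid radius in the ascent condition [1, Corollary 2]. Likewise, the model term of the training guarantee [1, Proposition 2] may be replaced by $2G^2\varepsilon_N^2$, which is of order $1/N$ up to logarithms when $\beta=\infty$. Neither use requires knowledge of $\kappa$.

### C. Separate records

The mixture (2) involves the joint values of $h_M$ and $f_M$ at one state. With separate records this information must come from nearby resets. Let
$$\alpha_s'=\min\Bigl\{\frac12,\ \frac{4s}{4s+n_x}\Bigr\}.$$

**Theorem 3 (Calibration from separate records).** *Let Assumptions 1 and 2 hold with $\beta=\infty$ and $s>0$. Suppose that $\mathbb X\subseteq D_x$ and that $\nu$ is uniform on $\mathbb X$. From separate records, Algorithm 1 with the estimates below and a suitable tolerance returns $\widehat M\in\mathcal P_{\infty,s}$ such that, with probability at least $1-\delta$,*
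$$\mathsf D(M,\widehat M)\le\mathcal R\bigl(\ell^CN^{-\alpha_s'}\bigr).$$

*Proof.* We may assume that $N$ exceeds a sufficiently large fixed power of $\ell$, since otherwise the claim follows from $\mathsf D\le(1-\gamma)^{-3/2}$.

Partition $\mathbb X$ into $K=q^{n_x}$ congruent cubes, where $q=\lceil N^{2/(4s+n_x)}\rceil$. Inner products and integrals over states in this proof refer to the uniform probability on $\mathbb X$. Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree at most $\lceil s\rceil-1$ on each cube. Its kernel vanishes unless both arguments lie in the same cube, and $|\Pi(x,x')|\le CK$.

For $o=(b,u,y,\rho,x^+)\in W$ we have $p_M(o)=\langle U_o,Y_o\rangle$, where
$$U_o(x)=\frac{\lambda_b(x)\,\varphi_1(\rho-r(x,u))\,\varphi_1(x^+-f_M(x,u))}{(1+L)2^{n_u}},\qquad Y_o(x)=\varphi_1(y-h_M(x)).$$
Their logarithms are quadratic polynomials in $(x,T_M(x,u))$ with coefficients at most $\ell^C$. The logarithms therefore have $s$-Hölder norm at most $\ell^C$. Since $N$ is large, each of $U_o,Y_o$ varies by a factor of at most two on a cube. On that cube it is approximated by its Taylor polynomial with relative error at most $\ell^Cq^{-s}$. Summing over cubes, we obtain
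$$|p_M(o)-\langle U_o,\Pi Y_o\rangle|=|\langle(I-\Pi)U_o,(I-\Pi)Y_o\rangle|\le\ell^Cq^{-2s}p_M(o),\tag{6}$$
$$\iint|\Pi(x,x')|^k\,U_o(x)Y_o(x')\le CK^{k-1}p_M(o),\qquad k=1,2.\tag{7}$$

Draw $b_i$ and $\rho_i$ for each transition as in Section III-A. For $\phi=\phi_{E,E'}$ set
$$\Xi_{ij}=\Pi(x_i,x_j')\,(\phi\mathbf 1_W)(b_i,u_i,y_j',\rho_i,x_i^+),$$
with $\Xi_{ij}=0$ if transition $i$ was replaced by $\dagger$. Its mean is $\int_W\phi(o)\langle U_o,\Pi Y_o\rangle\,do$. By (4) and (6),
$$|\mathbb E\,\Xi_{ij}-P_M\phi|\le\ell^Cq^{-2s}(P_M\phi^2)^{1/2}+C/N^2.$$

Inequality (7) with $k=2$ gives $\mathbb E\,\Xi_{ij}^2\le CKP_M\phi^2$. The conditional mean of $\Xi_{ij}$ given either record has second moment at most $CP_M\phi^2$. This follows from Cauchy–Schwarz with weight $|\Pi|$, the bound $\int|\Pi(x,\cdot)|\le C$, and (7) with $k=1$. Terms with no common index are independent. Hence the average of $\Xi_{ij}$ over $n$ transitions and $n$ measurements has variance at most
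$$C\,(1/n+K/n^2)\,P_M\phi^2.$$

Split the data into $\lceil8\log(|\mathcal L|^2/\delta)\rceil\le\ell^C$ disjoint batches, each with $n\ge N/\ell^C$ records of each kind. Let $\widehat P\phi$ be a median of the batch averages. By Chebyshev's and Hoeffding's inequalities, it is within two batch standard deviations of $\mathbb E\,\Xi_{ij}$, except with probability $\delta/|\mathcal L|^2$. A union bound gives (5) with
$$\epsilon=\ell^C\bigl(N^{-1/2}+\sqrt K/N+q^{-2s}\bigr)\le\ell^CN^{-\alpha_s'},$$
and Lemma 3 applies. ∎

## V. Lower Bounds

Throughout this section $\gamma\ge1/2$, $L=2$, $D_x=\mathbb R^{n_x}$, $\nu$ is uniform on $\mathbb X$, and $r=(1+u_1)/2$. A subscript $1$ on a vector denotes its first coordinate, and $e_1$ is the first basis vector. Outside $\mathbb X$ the known maps are $f=0$ and $h=\operatorname{sgn}(x_1)e_1$. Theorems 2 and 3 both apply to this instance.

### A. An estimator that amplifies small errors

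Call an action *idle* if its latent mean is zero. Let $B(y,u,y^+)\in[-1,1]$ be a Borel function of a measurement, an action and the next measurement. Write $\bar B_E(x)$ for its mean in environment $E$, from state $x$, under an idle action.

**Lemma 4 (Amplification).** *For each $B$ and $\gamma$ there is a controller with scalar $\theta$ and $G=\bar\mu/\sigma_1$ that has the following property. For either sign, if $\|f_E\|\le1$, $\pm\bar B_E\ge0$ everywhere and $\pm\int_{\mathbb X}\bar B_E\ge\epsilon$, then $\pm J_E'(0)\ge c\,\mathcal R(\epsilon)$.*

*Proof.* Let $n$ be the least odd integer with $n\ge(1-\gamma)^{-1}$. Let $\operatorname{Maj}(a_1,\dots,a_n)$ be the expected sign of a sum of independent $\pm1$ variables with means $a_k$. This function is odd, and it is affine and nondecreasing in each argument. For $|a|\le n^{-1/2}$,
$$\frac d{da}\operatorname{Maj}(a,\dots,a)=n\binom{n-1}{(n-1)/2}\Bigl(\frac{1-a^2}4\Bigr)^{(n-1)/2}\ge c\sqrt n.$$

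The estimator stores its whole input–output history and has no gate. Only the first latent mean is ever nonzero, and the controller works in three phases.

1. For $t\le2n$ it is idle. It computes $B_k=B(y_{2k-1},u_{2k-1},y_{2k})$ and $\Lambda=\operatorname{Maj}(B_1,\dots,B_n)$.
2. For $2n<t\le3n$ the mean is $\bar\mu\Lambda\sin\theta$. It computes $Z=\sum_{2n<t\le3n}\operatorname{artanh}u_{t,1}$.
3. For $t>3n$ the mean is $\bar\mu\operatorname{sgn}Z$.

To meet Assumption 1, let $\chi_1$ equal $0$, $\Lambda$ and $2\operatorname{sgn}Z$ in the three phases. Take the mean $\bar\mu\chi_1\sin\theta$ when $|\chi_1|\le1$, and $\bar\mu\operatorname{sgn}\chi_1$ otherwise.

Let $\vartheta(a)$ be the mean of $\tanh z$ for $z\sim\mathcal N(a,\sigma_1^2)$, an odd increasing function. The reward depends only on the action, so $J_E(\theta)=\mathbb E_E\,j(\bar\mu\Lambda\sin\theta)$, where
$$j(a)=\frac1{2(1-\gamma)}+\frac{\vartheta(a)}2\sum_{t=2n+1}^{3n}\gamma^t+\frac{\gamma^{3n+1}\vartheta(\bar\mu)}{2(1-\gamma)}\Bigl(2\Phi\bigl(a\sqrt n/\sigma_1\bigr)-1\Bigr).$$
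Thus $J_E'(0)=\bar\mu\,j'(0)\,\mathbb E_E\Lambda$. Since $\gamma^{3n+1}\ge c$, we have $j'(0)\ge c(1-\gamma)^{-3/2}$.

Consider the positive sign. Given the past through time $2k-2$, the density of $x_{2k-1}$ is at least $c$ on $\mathbb X$, so $B_k$ has conditional mean at least $c\epsilon$. Conditioning successively from $k=n$ down to $k=1$ gives
$$\mathbb E_E\Lambda\ge\operatorname{Maj}(c\epsilon,\dots,c\epsilon)\ge c\min\{1,\epsilon\sqrt n\}.$$
This proves the claim. The negative sign follows because $\operatorname{Maj}$ is odd. ∎

### B. Optimality of the rates

**Theorem 4 (Minimax lower bounds).** *Let $N\ge1$ and $s\ge0$. Consider any randomized procedure that returns a Borel environment $\widehat M$.*

*(a) For either design and every $\beta$, some $M\in\mathcal P_{\beta,s}$ has $\mathsf D(M,\widehat M)\ge c\,\mathcal R(N^{-\alpha_\beta})$ with probability at least $1/4$.*

*(b) For separate records, some $M\in\mathcal P_{\infty,s}$ has $\mathsf D(M,\widehat M)\ge c\,\mathcal R(N^{-\alpha_s'})$ with probability at least $1/4$.*

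*Proof.* When the next state has mean $ve_1$, the expected sign of its first measurement coordinate is
$$\mathsf m_E(v)=\int\bigl(2\Phi(h_{E,1}(x))-1\bigr)\,\varphi_1(x-ve_1)\,dx.$$
The integral over $\mathbb X^c$ is a fixed smooth odd function with positive derivative at zero. If $|h_{E,1}|\le a_0$ on $\mathbb X$, the integral over $\mathbb X$ has derivative at most $Ca_0$ in modulus. For a sufficiently small constant $a_0$, it follows that
$$\mathsf m_E'\ge c\quad\text{on }[-a_0,a_0].\tag{8}$$

Given a partition into congruent cubes, let $\psi_k$ be the rescaled copy in cube $k$ of a fixed nonzero smooth bump. The bump has values in $[0,1]$ and support in the cube's interior. Reducing $a_0$ if necessary puts all the environments below in the required classes.

*(a)* Suppose first that $\beta<\infty$. Put $q=32\lceil N^{1/(2\beta+n_u)}\rceil$, $K=q^{n_u}$ and $a=a_0q^{-\beta}$. Partition $[-\frac12,\frac12]^{n_u}$ into $K$ cubes. For $\varsigma\in\{\pm1\}^K$ define $E_\varsigma$ on $\mathbb X$ by
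$$h=0,\qquad f=g_\varsigma(u)e_1,\qquad g_\varsigma=a\sum_k\varsigma_k\psi_k.$$
The Varshamov–Gilbert bound [16, Lemma 2.9] provides at least $2^{K/8}$ sign vectors that differ pairwise in at least $K/8$ places. For two of them, take
$$B=\operatorname{sgn}(y_1^+)\operatorname{sgn}\bigl(g_\varsigma(u)-g_{\varsigma'}(u)\bigr),\qquad\operatorname{sgn}0=0.$$
Here $\mathsf m=\mathsf m_{E_\varsigma}$ is odd and independent of $\varsigma$. Therefore
$$\bar B_{E_\varsigma}(x)=-\bar B_{E_{\varsigma'}}(x)=\mathbf 1_{\mathbb X}(x)\,\mathbb E\bigl[\mathsf m(|g_\varsigma(u)|)\mathbf 1\{g_\varsigma(u)\ne g_{\varsigma'}(u)\}\bigr]\ge ca\,\mathbf 1_{\mathbb X}(x).$$
The inequality uses (8) and the positive lower bound of the idle action density on $[-\frac12,\frac12]^{n_u}$. By Lemma 4 these environments are pairwise $c\mathcal R(a)$-separated in $\mathsf D$. A simulator at less than half that distance from the plant identifies $\varsigma$.

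The data laws have pairwise relative entropy at most $2Na^2\le2a_0^2K$. By Fano's inequality, identification fails with average probability at least
$$1-\frac{2a_0^2K+\log2}{(K/8)\log2}\ge\frac14.$$
Since $a\ge cN^{-\alpha_\beta}$, the claim follows. For $\beta=\infty$, use the two constants $g=\pm a_0N^{-1/2}$. The same separation holds, the relative entropy is at most $2a_0^2$, and Pinsker's inequality gives failure probability at least $1/4$.

*(b)* By (a), it suffices to obtain the exponent $4s/(4s+n_x)$. Put $q=\lceil N^{2/(4s+n_x)}\rceil$, $K=q^{n_x}$ and $a=a_0q^{-s}$. Partition $\mathbb X$ into $K$ cubes. Define $E_\varsigma^\pm$ on $\mathbb X$ by
$$h=\pm w_\varsigma(x)e_1,\qquad f=w_\varsigma(x)u_1e_1,\qquad w_\varsigma=a\sum_k\varsigma_k\psi_k.\tag{9}$$
Take $B=\operatorname{sgn}(y_1u_1y_1^+)$. By symmetry of the idle action, $\bar B_E$ vanishes outside $\mathbb X$. For $x\in\mathbb X$, $E=E_\varsigma^\pm$ and $w=w_\varsigma(x)$, inequality (8) gives
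$$\pm\bar B_E(x)=\tfrac12\bigl(2\Phi(w)-1\bigr)\,\mathbb E\bigl[\mathsf m_E(w|u_1|)-\mathsf m_E(-w|u_1|)\bigr]\ge cw^2.$$
Lemma 4 now provides a single controller for which
$$\pm J_{E_\varsigma^\pm}'(0)\ge c\,\mathcal R(a^2)\qquad\text{for every }\varsigma.\tag{10}$$
A simulator within a sufficiently small multiple of $\mathcal R(a^2)$ of the plant therefore identifies the sign in (9).

Let $\mathbb Q^\pm$ be the laws of the data when $\varsigma$ is uniform. Condition on all reset states and actions. Suppose that cube $k$ contains $N_k$ transitions and $N_k'$ measurements. The cubes are independent. Given $\varsigma_k$, the data in cube $k$ have independent sufficient statistics
$$X\sim\mathcal N(\varsigma_kA,1),\qquad X'\sim\mathcal N(\pm\varsigma_kA',1),$$
where $A^2\le a^2N_k$ and $A'^2\le a^2N_k'$. After averaging over $\varsigma_k$, their law has density
$$1\pm\tanh(AX)\tanh(A'X')$$
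with respect to the product of the marginals. These marginals do not depend on the sign.

We have $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$ and $\mathbb E\tanh^2(AX)\le\min\{1,A^2(1+A^2)\}\le2A^2$. Thus cube $k$ contributes at most $8a^4N_kN_k'$ to the squared Hellinger distance. Summing and averaging over the design gives
$$\mathsf H^2(\mathbb Q^+,\mathbb Q^-)\le8a^4N^2/K\le8a_0^4.\tag{11}$$
Every test of the sign has average error at least $(1-\mathsf H)/2\ge1/4$. Since $a^2\ge cN^{-4s/(4s+n_x)}$, the claim follows. ∎

Note that Theorems 2–4 agree up to a power of $\log N$, uniformly in $\gamma\ge1/2$. For $\beta=\infty$, separating the records costs a polynomial factor exactly when $n_x>4s$. For plants that are Lipschitz in the state, this happens from dimension five onward.

### C. Plants that are only measurable in the state

**Proposition 1 (Model error and gradient sign).** *Fix any $N\ge1$.*

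*(a) For either design and every procedure, some $M\in\mathcal P_{\infty,0}$ has $\int_{\mathbb X}\|h_M-h_{\widehat M}\|^2\ge c$ with probability at least $0.9$. On that event, $\kappa^2$ and the occupancy-weighted loss of [1],*
$$\mathcal E_h=(1-\gamma)\sum_j\gamma^j\,\mathbb E_M\|h_M-h_{\widehat M}\|^2(x_{j+1}),$$
*are at least $c$ for every controller.*

*(b) There are a fixed controller and a subclass of $\mathcal P_{\infty,0}$ on which $|J_M'(0)|\ge c(1-\gamma)^{-3/2}$, but no rule based on separate records finds the sign of $J_M'(0)$ with worst-case success probability above $1/2$.*

*Proof.* Use the plants (9) with $a=a_0$. They belong to $\mathcal P_{\infty,0}$ for every $q$.

For (a), take the positive sign and uniform $\varsigma$. Given the data and $\widehat M$, the signs of at least $K-N$ unvisited cubes are independent and uniform. By the triangle inequality, on each such cube one of the two signs gives squared error at least $a_0^2\int\psi_k^2\ge c/K$. As $q\to\infty$, at least $K/4$ cubes have that sign with probability tending to one. Some fixed $\varsigma$ therefore gives the first claim. Under every controller the density of $x_{j+1}$ is at least $c$ on $\mathbb X$, so $\kappa^2\ge\mathcal E_h\ge c$.

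For (b), the controller in (10) does not depend on $q$, while the middle expression in (11) tends to zero as $q\to\infty$. ∎

Note that part (a) applies to the output of Algorithm 1. On this class the transfer bounds of [1] do not tend to zero for any calibration method, although the gradient error in Theorem 2 does so at a nearly parametric rate.

## VI. Conclusion and Future Work

We have determined, up to logarithms, how well reset data can calibrate a simulator for policy-gradient transfer under all shared estimators. With paired records the optimal exponent depends only on the action dimension and the regularity in the action, and the simulator's maps need not converge to those of the plant. With separate records and analytic action dependence, the same rate is attainable exactly when the smoothness in the state is at least a quarter of the state dimension.

The guarantees are statistical. Algorithm 1 searches a library exhaustively, and the factor $\ell^C$ is polynomial in the size of the operating region in noise units, with a degree that grows with the dimensions. We make no claim of a useful numerical certificate at the sample sizes of [1]. Efficient fitting, the optimal logarithmic factor, and the rate for separate records with finite $\beta$ remain open.
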